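\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\begin{frontmatter}
\title{The Spectrum of Sparse Grid Hierarchical Basis Preconditioners and a
Dimension Threshold for Average-Case CG Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $H_0^1$-elliptic problems on standard sparse grids, the condition number of the
hierarchical basis preconditioner grows exponentially with the level $k$. We ask how
much of this growth is felt by the conjugate gradient method, in exact arithmetic,
if the initial error is uniformly distributed on the energy unit sphere. First, we
determine every eigenvalue of the preconditioned matrix, for all dimensions $d>1$ and
all finite monotone index sets, up to constants depending on $d$ and the ellipticity
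bounds. We then show that for $d\le 3$ the number of steps needed for a fixed mean
square energy error is bounded independently of the index set. For $d\ge 4$ and small
tolerances this fails, already for the Poisson problem on standard sparse grids. On
these grids $O(k^{(d-1)/2})$ steps suffice, and for $d\ge4$ and small tolerances this
order is attained by a problem with a linear diffusion coefficient.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
This note is about the conjugate gradient (CG) method with the tensor-product
hierarchical basis (HB) preconditioner. Let $a(\cdot,\cdot)$ be a symmetric, bounded,
$H_0^1(I^d)$-elliptic form on the unit cube, $d>1$. It is discretized in the
generalized sparse grid space
$$
S_\Lambda=\sum_{\beta\in\Lambda}S_\beta ,\qquad N:=\dim S_\Lambda,
$$
where $\Lambda\subset\mathbb N^d$ is finite and monotone, and $S_\beta$ is spanned by
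one dyadic block of the tensor-product Faber-Schauder system (see Section \ref{sec2}
for the definitions). HB preconditioning means working with the stiffness matrix
$A_\Lambda$ of this system, normalized in the norm
$$
\Big\|\sum_{\beta\in\Lambda}s_\beta\Big\|_{HB}^2
:=\sum_{\beta\in\Lambda}4^{|\beta|_\infty}\|s_\beta\|_{L_2}^2,\qquad s_\beta\in S_\beta .
$$
Let $\lambda_1\le\ldots\le\lambda_N$ be the eigenvalues of $A_\Lambda$.

Earlier work concerns $\lambda_1$ and $\lambda_N$. After first estimates for $d=2,3$
by Griebel and Oswald \cite{GO1994}, Oswald \cite{O2018} found the order of
$\lambda_N$ for all $\Lambda$, and two bounds for $\lambda_1$ which match for the most
common families of index sets. For the standard sparse grid space $S_k$, given by
$|\beta|_1\le k+d-1$, his result is
$$
\lambda_N/\lambda_1\approx k^{d-1}2^{k(d-1)/d}.
$$
The resulting bound for the number of CG steps is exponential in $k$.

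We ask how many steps are needed for a \emph{typical} initial error. Let $e^{(0)}$ be
uniformly distributed on the unit sphere of $S_\Lambda$ in the energy norm
$\|\cdot\|_a$, let $e^{(n)}$ be the error after $n$ steps in exact arithmetic, and set
$$
\cE_n:=\mathbb E\,\|e^{(n)}\|_a^2 .
$$
The answer changes between dimensions three and four. If $d\le3$, then $\cE_n\to0$
uniformly in $\Lambda$, so that on average the method is mesh-independent. If $d\ge4$,
there is a tolerance for which the Poisson problem on $S_k$ requires at least $ck$
steps, and the problem with diffusion coefficient $1+x_1$ requires the exact order
$k^{(d-1)/2}$. On the way we find the order of every $\lambda_j$, for every $\Lambda$,
in terms of two counting functions of the index set.

The threshold comes from the large eigenvalues. The proportion of eigenvalues above
$t$ is at most $C\exp(-ct^{1/(d-1)})$, and the Stieltjes moment problem for the weight
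$\exp(-t^\theta)$ is determinate exactly if $\theta\ge1/2$, see \cite{B1996}. Since a
discrete measure with a heavy tail can still be determinate, the negative result also
needs information on the gaps between large eigenvalues.

Expressing average-case errors through the spectral distribution is a known
technique, see \cite{DT2021,PS2020,CG2022}. The last two papers also treat Laguerre
weights on the half-line, which resemble our case $d=2$. The moment problem appears
in the study of CG for unbounded operators in \cite{CM2019}. The interpolation
argument of Section \ref{sec51} is a finite version of the classical use of canonical
products in weighted approximation on discrete sets, see \cite{BS1998}. From
\cite{GO1994,O2018} we take the comparison of HB and prewavelet decompositions through
nodal values, and our test functions are built from the hat functions and lacunary
sums of \cite{O2018}.

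Section \ref{sec3} contains the eigenvalue estimates, and Sections \ref{sec4} and
\ref{sec5} give upper and lower bounds for $\cE_n$. The results are collected as
Theorems \ref{theo1} and \ref{theo2} in the last section.

\section{Notation and auxiliary facts}\label{sec2}
Unless stated otherwise, $c,C>0$ depend only on $d$ and on the ellipticity bounds of
$a$, and $X\approx Y$ means $cX\le Y\le CX$. Multi-indices are ordered componentwise,
and $|\cdot|_1$, $|\cdot|_\infty$ are their $\ell_1$ and $\ell_\infty$ norms. Monotone
means downward closed. Norms and scalar products of functions without subscript are
those of $L_2$.

\subsection{Spaces and norms}
Let $T_l$ be the uniform partition of $[0,1]$ with step-size $2^{-l}$. A \emph{node}
is a point $P\in(0,1)^d$ whose $i$-th coordinate is an odd multiple of
$2^{-\delta_i}$, $i=1,\ldots,d$, and $\delta=\delta(P)$ is its index. There are
$m_\delta:=2^{|\delta|_1-d}$ nodes with index $\delta$. Set
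$$
\psi_{P,\beta}(x):=\prod_{i=1}^d(1-2^{\beta_i}|x_i-P_i|)_+,\quad \beta\ge\delta(P),
\qquad \phi_P:=\psi_{P,\delta(P)} .
$$
The space $S_\beta$ is spanned by the $\phi_P$ with $\delta(P)=\beta$. Their supports
do not overlap, and for $s_\beta=\sum c_P\phi_P\in S_\beta$ we have
\be\label{SN}
\|s_\beta\|^2=(2/3)^d2^{-|\beta|_1}\sum c_P^2,\qquad
\|\partial_is_\beta\|^2=3\cdot4^{\beta_i}\|s_\beta\|^2 .
\ee
The coefficient of $\phi_P$ in $v\in S_\Lambda$ is obtained by applying to $v$, at $P$,
the tensor product of the stencils $[-\frac12,1,-\frac12]$ with step-sizes
$2^{-\delta_i(P)}$.

The full grid space $V_\beta:=\sum_{\delta\le\beta}S_\delta$ has the stable nodal basis
$\{\psi_{P,\beta}\}$, that is,
\be\label{L2S}
\|v\|^2\approx2^{-|\beta|_1}\sum_{\delta(P)\le\beta}v(P)^2,\qquad v\in V_\beta .
\ee
It is the $L_2$-orthogonal sum of the prewavelet spaces
$W_\delta:=\otimes_i(V_{\delta_i}\ominus V_{\delta_i-1})$, $\delta\le\beta$. Here
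$V_\beta=\{0\}$ if some $\beta_i\le0$. The $L_2$-orthogonal projections onto
$S_\beta$, $V_\beta$, $W_\beta$ are denoted by $\Pi_\beta$, $Q_\beta$, $\Delta_\beta$,
respectively. We use the known norm equivalence (see \cite{GO1995,O2018})
\be\label{PW}
a(v,v)\approx\sum_{\beta\in\Lambda}4^{|\beta|_\infty}\|\Delta_\beta v\|^2,
\qquad v\in S_\Lambda .
\ee
The $\lambda_j$ are the min-max values of $a(v,v)/\|v\|_{HB}^2$ on $S_\Lambda$.

\subsection{Two counting functions}
For $\delta\in\Lambda$ let
$U(\delta):=\{\beta\in\Lambda:\ \beta\ge\delta,\ |\beta|_\infty=|\delta|_\infty\}$ and
\be\label{gh}
g(\delta):=|U(\delta)|,\qquad h(\delta):=\sum_{\beta\in U(\delta)}2^{|\beta-\delta|_1}.
\ee
Outside $\Lambda$ we set $g=h=0$. Thus $h(\delta(P))$ counts the descendants of $P$
(including $P$) whose index has the same maximum norm as $\delta(P)$, and
$g(\delta(P))$ counts the blocks they belong to. For $f\in\{g,h\}$, let
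$f_1\ge\ldots\ge f_N\ge1$ be the values $f(\delta)$, $\delta\in\Lambda$, each repeated
$m_\delta$ times. Put $f_j:=1$ for $j>N$, and
$$
\cN_f(t):=\sum_{f(\delta)>t}m_\delta,\qquad t\ge1 .
$$

These functions decay geometrically. Indeed, $U(\delta)\setminus\{\delta\}$ is covered
by the sets $U(\delta+\mathbf e_i)$ with $\delta+\mathbf e_i\in U(\delta)$, where the
$\mathbf e_i$ are the unit vectors. Hence
$f(\delta)\le1+2d\max_if(\delta+\mathbf e_i)$. By induction, if
$f(\delta)>(3d)^qt$ and $t\ge1$, there is a $\beta\ge\delta$ with $|\beta-\delta|_1=q$
and $f(\beta)>t$. We have $m_\beta=2^qm_\delta$, and each $\beta$ arises from at most
$(q+1)^d$ indices $\delta$. Fix $q$ with $(q+1)^d2^{-q}\le1/2$ and set $K:=(3d)^q$.
Then $\cN_f(Kt)\le\cN_f(t)/2$. Iterating this, or taking $t=f_{2j}$, gives
\be\label{Doub}
\cN_f(st)\le2s^{-\theta}\cN_f(t)\quad(s,t\ge1),\qquad f_j\le Kf_{2j}\quad(j\ge1),
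\ee
with $\theta=1/\log_2K$. Since $\cN_f(f_j)<j$, choosing $t$ as a large multiple of
$f_j$ yields the following rule.
\begin{itemize}
\item[(R)] If for all $t\ge1$ at most $C\cN_f(t)$ of the numbers
$\mu_1\ge\ldots\ge\mu_N$ exceed $Ct$, then $\mu_j\le C'f_j$ for all $j$, where $C'$
depends only on $C$ and $d$.
\end{itemize}

For $0<\alpha<1$, subadditivity of $t^\alpha$ gives
\be\label{hmom}
\sum_{j=1}^Nh_j^\alpha\le\sum_{\beta\in\Lambda}m_\beta\sum_{\delta\le\beta}
2^{-(1-\alpha)|\beta-\delta|_1}\le C_\alpha N .
\ee
Finally, one component of $\beta-\delta$ vanishes for all $\beta\in U(\delta)$, and the
others are at most $\log_2h(\delta)$. Therefore
\be\label{glog}
g(\delta)\le(1+\log_2h(\delta))^{d-1}.
\ee

\subsection{The CG error}
The coordinates $\xi_j$ of $e^{(0)}$ in an $a$-orthonormal eigenbasis form a uniformly
distributed unit vector in $\mathbb R^N$. The minimization property of CG reads
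\be\label{CG}
\|e^{(n)}\|_a^2=\min_{\deg p\le n,\ p(0)=1}\ \sum_{j=1}^Np(\lambda_j)^2\xi_j^2 .
\ee

\section{Eigenvalue estimates: $\lambda_j$}\label{sec3}
We first prove
\be\label{One}
\lambda_{N+1-j}\le Cg_j,\qquad\lambda_j^{-1}\le Ch_j,\qquad j=1,\ldots,N,
\ee
and then the opposite inequalities for products of eigenvalues.

\subsection{Large eigenvalues}
Let $v=\sum s_\beta\in S_\Lambda$. Since
$\Delta_\delta v=\sum_{\beta\ge\delta}\Delta_\delta s_\beta$, the Cauchy-Schwarz
inequality gives
$$
4^{|\delta|_\infty}\|\Delta_\delta v\|^2\le\tilde g(\delta)\sum_{\beta\in\Lambda}
4^{|\beta|_\infty}\|\Delta_\delta s_\beta\|^2,\qquad
\tilde g(\delta):=\sum_{\beta\in\Lambda,\,\beta\ge\delta}4^{|\delta|_\infty-|\beta|_\infty}.
$$
If $\Delta_\delta v=0$ whenever $\tilde g(\delta)>2dt$, then summation over $\delta$
and (\ref{PW}) give $a(v,v)\le Ct\|v\|_{HB}^2$.

To count these constraints, let $\delta^{i,r}$ be $\delta$ with its $i$-th component
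replaced by $|\delta|_\infty+r$. Each $\beta\in\Lambda$ with $\beta\ge\delta$ and
$|\beta|_\infty=|\delta|_\infty+r$ lies in some $U(\delta^{i,r})$. Hence
$\tilde g(\delta)\le\sum_{r\ge0}4^{-r}\sum_ig(\delta^{i,r})$, and
$\tilde g(\delta)>2dt$ implies $g(\delta^{i,r})>t$ for some $i,r$. The indices
$\delta\le\beta$ that differ from a given $\beta$ in at most one component carry at
most $2dm_\beta$ nodes. So there are at most $2d\,\cN_g(t)$ constraints. The min-max
principle and (R) give the first inequality in (\ref{One}).

\subsection{Small eigenvalues}
For $v\in S_\Lambda$ write $w_\beta:=\Delta_\beta v$ and
$u_\beta:=2^{2|\beta|_\infty-|\beta|_1}$. In the following sums, $\beta$ and $\gamma$
belong to $\Lambda$. By (\ref{L2S}) and (\ref{PW}),
\be\label{EPk}
a(v,v)\approx\sum_{P,k}E_{P,k},\qquad
E_{P,k}:=\sum_{\beta\ge\delta(P),\ |\beta|_\infty=k}u_\beta w_\beta(P)^2 .
\ee
For $\gamma\ge\delta(P)$ and $r\ge0$ define the functionals
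$$
\ell_{P,\gamma,r}(v):=\sum_{\beta\ge\gamma,\ |\beta|_\infty=|\gamma|_\infty+r}w_\beta(P).
$$
Only the $w_\beta$ with $\beta\ge\gamma$ contribute to the HB block $s_\gamma$ of $v$.
The stencil formula and (\ref{SN}) therefore give
\be\label{HBl}
\|v\|_{HB}^2\le C\sum_{P,\gamma}u_\gamma\Big(\sum_r\ell_{P,\gamma,r}(v)\Big)^2
\le C\sum_{P,\gamma,r}2^{r/4}u_\gamma\,\ell_{P,\gamma,r}(v)^2 .
\ee

Fix a triple $(P,\gamma,r)$. Let $\delta=\delta(P)$, let $i$ be the first coordinate
with $\gamma_i=|\gamma|_\infty$, and set
$$
k:=|\gamma|_\infty+r,\qquad s:=r+\sum_{l\ne i}(\gamma_l-\delta_l).
$$
For $j=1,\ldots,d$, let $\epsilon^j$ be obtained from $\delta$ by replacing $\delta_i$
by $k$ and then exchanging the components $i$ and $j$. Note that
$|\epsilon^j|_\infty=k$ and $|\epsilon^j|_1-|\gamma|_1=2r-s$. If $\beta\ge\gamma$ and
$\beta_j=|\beta|_\infty=k$, then $\beta\in U(\epsilon^j)$, because
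$\beta_i\ge\gamma_i\ge\gamma_j\ge\delta_j$. For such $\beta$,
$$
u_\gamma/u_\beta=4^{-r}2^{|\beta-\gamma|_1}=2^{-s}2^{|\beta-\epsilon^j|_1}.
$$
The Cauchy-Schwarz inequality now gives
\be\label{Key}
u_\gamma\,\ell_{P,\gamma,r}(v)^2\le2^{-s}E_{P,k}\sum_{j=1}^dh(\epsilon^j).
\ee

Given $t\ge1$, impose $\ell_{P,\gamma,r}(v)=0$ for all triples with
$\max_jh(\epsilon^j)>2^{s/4}t$. For given $P,k,i,s$ there are at most $(s+1)^d$ pairs
$(\gamma,r)$, and $r\le s$. Under these constraints, (\ref{EPk})--(\ref{Key}) imply
$$
\|v\|_{HB}^2\le Ct\sum_{P,k}E_{P,k}\sum_{s\ge0}(s+1)^d2^{-s/2}\le Ct\,a(v,v).
$$
For given $i,j$, the index $\epsilon=\epsilon^j$ determines $k$ and all $\delta_l$ with
$l\ne i$. Since $\delta_i\le k$, this leaves at most $2m_\epsilon$ nodes $P$. By
(\ref{Doub}), the number of constraints is at most
$$
2d^2\sum_{s\ge0}(s+1)^d\cN_h(2^{s/4}t)\le C\cN_h(t).
$$
The min-max principle and (R) give the second inequality in (\ref{One}).

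\subsection{Products of eigenvalues}
Let $\mathcal G_a$ and $\mathcal G_{HB}$ be the Gram matrices of $n$ linearly
independent functions in $S_\Lambda$ with respect to $a$ and to the HB scalar product.
By interlacing,
\be\label{Det}
\prod_{j=1}^n\lambda_j\le\frac{\det\mathcal G_a}{\det\mathcal G_{HB}}
\le\prod_{j=1}^n\lambda_{N+1-j}.
\ee
For a node $P$ with $\delta=\delta(P)\in\Lambda$ set
$$
v_P:=h(\delta)^{-1}\sum_{\beta\in U(\delta)}2^{|\beta-\delta|_1}\psi_{P,\beta}.
$$
From $(\psi_{P,\beta},\psi_{P,\beta'})\le\prod_i2^{-\max(\beta_i,\beta_i')}$ and the
summability of $2^{-|\cdot|_1/2}$ on $\mathbb Z^d$ we get
$$
\|v_P\|^2\le\frac{4^{-|\delta|_1}}{h(\delta)^2}\sum_{\beta,\beta'\in U(\delta)}
2^{(|\beta|_1+|\beta'|_1-|\beta-\beta'|_1)/2}\le C\,\frac{2^{-|\delta|_1}}{h(\delta)} .
$$
By (\ref{PW}) and (\ref{SN}), $a(v_P,v_P)\le C\|\phi_P\|_{HB}^2/h(\delta)$. Moreover,
$v_P-\phi_P$ contains only blocks $\beta\ge\delta$, $\beta\ne\delta$. Take the
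functions $v_P/\|\phi_P\|_{HB}$ for the $n$ nodes with the largest $h(\delta(P))$.
Their coefficient matrix in the normalized HB contains a unit triangular $n\times n$
submatrix, so $\det\mathcal G_{HB}\ge1$. Hadamard's inequality for $\mathcal G_a$ and
(\ref{Det}) give
\be\label{Prod1}
\prod_{j=1}^n\lambda_jh_j\le C^n,\qquad n\le N .
\ee

For the other end of the spectrum we use Walsh functions, i.e., products of distinct
Rademacher functions $R_l(t)=\mathrm{sign}\sin(2^l\pi t)$. Let $\mathcal W_1=\{1\}$,
and for $l\ge2$ let $\mathcal W_l$ consist of the $2^{l-2}$ Walsh functions with
highest factor $R_{l-1}$. The set $\mathcal W_\delta$ of all tensor products
$\chi=\otimes\chi_i$, $\chi_i\in\mathcal W_{\delta_i}$, has at least $2^{-d}m_\delta$
elements. Let $\bar s_\beta=\otimes\bar s_{\beta_i}$ be the sum of all $\phi_P$ with
$\delta(P)=\beta$. The univariate function $\bar s_l$ has derivative $2^lR_l$, and mean
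value $1/2$ on each cell of $T_{l-1}$.

For $\delta\in\Lambda$ put $k=|\delta|_\infty$, fix $i$ with $\delta_i=k$, and define
$$
v_\chi:=\chi\sum_{\beta\in U(\delta)}\bar s_\beta,\qquad
\Xi_\chi:=R_k(x_i)\,\chi\,\mathbf e_i,\qquad\chi\in\mathcal W_\delta .
$$
Since $\chi\bar s_\beta\in S_\beta$, we have $\|v_\chi\|_{HB}^2=3^{-d}4^kg(\delta)$. The
vector fields $\Xi_\chi$ are orthonormal. For $\chi'\in\mathcal W_{\delta'}$,
$$
(\nabla v_{\chi'},\Xi_\chi)=\sum_{\beta\in U(\delta')}2^{\beta_i}
(\chi_i'R_{\beta_i},\chi_iR_k)\prod_{l\ne i}(\chi_l'\bar s_{\beta_l},\chi_l).
$$
The first scalar product vanishes unless $\beta_i=k$ and $\chi_i'=\chi_i$. The $l$-th
one equals $\frac12(\chi_l',\chi_l)$ if $\delta_l\le\delta_l'$. Thus an entry with
$\chi'\ne\chi$ can be nonzero only if $|\delta|_1>|\delta'|_1$. The matrix $B$ of these
entries is therefore triangular, and its diagonal entries are $2^{k+1-d}g(\delta)$.

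Take the $n$ functions $v_\chi$ with the largest $g(\delta)$, and restrict $B$
accordingly. The $j$-th of these values of $g$ is at least $g_{2^dj}\ge cg_j$, provided
that $2^dn\le N$. By Bessel's inequality, $\mathcal G_a\ge cB^TB$. Hadamard's
inequality for $\mathcal G_{HB}$ and (\ref{Det}) give
\be\label{Prod2}
\prod_{j=1}^n\frac{\lambda_{N+1-j}}{g_j}\ge c^n,\qquad n\le2^{-d}N .
\ee

\section{Upper estimates: $\cE_n$}\label{sec4}
Let $\mu$ be the measure with mass $1/N$ at each $\lambda_j$. By (\ref{CG}),
$\cE_n\le\int p^2d\mu$ for every fixed polynomial $p$ of degree at most $n$ with
$p(0)=1$. From (\ref{hmom}), (\ref{glog}) and (\ref{One}) we obtain
\be\label{Tails}
\int\lambda^{-\alpha}d\mu\le C_\alpha\quad(0<\alpha<1),\qquad
\int\exp\big(2b\lambda^{1/(d-1)}\big)\,d\mu\le C,
\ee
where $b>0$ depends only on $d$ and the ellipticity bounds.

For arbitrary $d$, take $p(\lambda)=\sin((2n+1)\varphi)/((2n+1)\sin\varphi)$ with
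$\lambda=\lambda_N\sin^2\varphi$. On $(0,\lambda_N]$ we have
$p^2\le\min(1,\lambda_N/(n^2\lambda))$, and thus
\be\label{Ud}
\cE_n\le C_\alpha(g_1/n^2)^\alpha .
\ee

For $d\le3$ we approximate the entire function
$\sigma_\tau(\lambda):=\sin(\tau\sqrt\lambda)/(\tau\sqrt\lambda)$. It equals $1$ at
$\lambda=0$, and $\int\sigma_\tau^2d\mu\le C_\alpha\tau^{-2\alpha}$ for $\tau>0$ by
(\ref{Tails}).

Let $d=2$. The Taylor polynomial of $\sigma_\tau$ of degree $n-1$ has error at most
$(\tau^2\lambda)^n/(2n)!$ for $\lambda\ge0$. By (\ref{Tails}),
$\int\lambda^{2n}d\mu\le C(2n)!\,(2b)^{-2n}$. For $\tau^2=bn$ the $L_2(\mu)$ norm of the
error is therefore at most $C(e/4)^n$, and
\be\label{U2}
\cE_n\le C_\alpha n^{-\alpha}\qquad(d=2).
\ee

Let $d=3$. The odd function $\tau(z):=\frac{2b}\pi\log\frac{1+z}{1-z}$ maps the unit
disk onto the strip $|\mathrm{Im}\,\tau|<b$. In the expansion
$$
\sigma_{\tau(z)}(\lambda)=1+\sum_{j\ge1}q_j(\lambda)z^{2j},\qquad|z|<1,
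$$
$q_j$ is a polynomial of degree at most $j$ with $q_j(0)=0$. Since
$|\sin w/w|\le e^{|\mathrm{Im}\,w|}$, Cauchy's estimate gives
$|q_j(\lambda)|\le e^{b\sqrt\lambda}$ for $\lambda\ge0$. Choose $z>0$ with
$z^2=1-n^{-1/2}$ and truncate the series after $j=n$. The error is at most
$\sqrt n\,e^{-\sqrt n}e^{b\sqrt\lambda}$, while $\tau(z)\ge\frac b\pi\log n$. With
(\ref{Tails}) this shows
\be\label{U3}
\cE_n\le C_\alpha(\log n)^{-2\alpha},\quad n\ge2\qquad(d=3).
\ee

\section{Lower estimates: $\cE_n$}\label{sec5}
Throughout this section $D:=d-1\ge3$. We give a spectral criterion for stagnation and
verify it on $S_k$, with the help of the HB mass matrices in $D$ variables.

\subsection{A criterion}\label{sec51}
Let $b_0\ge0$, $b_1,c_0>0$, $i_0\in\mathbb N$, and set
$$
\nu(t):=b_0t^{1/2}+b_1t^{1/D},\qquad t_i:=\nu^{-1}(i),\qquad
\Omega_i:=\nu^{-1}([i,i+\tfrac23]).
$$
Suppose that the number $N_i$ of eigenvalues in $\Omega_i$ satisfies
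\be\label{Crit}
N_i\ge\max\big(3,\ c_0N\exp(-3b_1t_i^{1/D})\big),\qquad i=i_0,\ldots,i_0+n .
\ee
We claim that then $\cE_n\ge c$. In this subsection, constants depend only on
$D,b_0,b_1,c_0,i_0$.

Let $p$ be the minimizer in (\ref{CG}), and let $z_i$ be an eigenvalue in $\Omega_i$ at
which $|p|$ is smallest. Lagrange interpolation at these $n+1$ points gives
\be\label{Lag}
1=p(0)\le\sum_j|p(z_j)|\prod_{i\ne j}|1-z_j/z_i|^{-1}.
\ee
Fix $j$, and put $y_i:=\nu(z_i)$ and $\omega(y):=\log|1-z_j/\nu^{-1}(y)|$. The function
$\omega$ decreases on $(0,y_j)$, and is increasing and negative on $(y_j,\infty)$. Hence
$$
\omega(y_i)\ge\int_{i+1}^{i+2}\omega\,dy\quad(i\le j-2),\qquad
\omega(y_i)\ge\int_{i-1}^i\omega\,dy\quad(i\ge j+2).
$$
Since $\nu(t)/t$ decreases and $\nu(t)/t^{1/D}$ is nondecreasing, we also have
$$
\log|1-y_j/y|\le\omega(y)\le D\log_+(y_j/y).
$$
Thus $\omega(y_{j\pm1})\ge-\log(9j)$, and the integral of $\omega_+$ over
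$(0,i_0+1)\cup(j,j+1)$ is at most $C\log(2j)$. Altogether,
$$
\sum_{i\ne j}\omega(y_i)\ge\int_0^\infty\omega\,dy-C\log(2j)
=\pi\cot(\pi/D)\,b_1z_j^{1/D}-C\log(2j).
$$
Here we used the classical formula
$\int_0^\infty\log|1-z/t|\,d(t^\vartheta)=\pi\cot(\pi\vartheta)z^\vartheta$ for $z>0$
and $0<\vartheta<1$, by which the term $b_0t^{1/2}$ contributes zero. As $D\ge3$, we
have $2\pi\cot(\pi/D)\ge2\pi/\sqrt3>3.6$. So the square of the product in (\ref{Lag})
is at most
$$
B_j:=(2j)^C\exp(-3.6\,b_1t_j^{1/D}).
$$

Let $Z_j$ be the sum of the $\xi_m^2$ with $\lambda_m\in\Omega_j$. It is beta
distributed with parameters $N_j/2$ and $(N-N_j)/2$, so that
$\mathbb E\,Z_j^{-1}=(N-2)/(N_j-2)\le3N/N_j$. By (\ref{Lag}),
$$
1\le\Big(\sum_jB_jZ_j^{-1}\Big)\Big(\sum_jZ_j\,p(z_j)^2\Big)
\le\|e^{(n)}\|_a^2\sum_jB_jZ_j^{-1}.
$$
Using (\ref{Crit}) and $t_j\ge cj^2$, we arrive at
$$
\mathbb E\,\|e^{(n)}\|_a^{-2}\le C\sum_{j\ge1}(2j)^C\exp(-0.6\,b_1t_j^{1/D})\le C.
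$$
The claim follows from Jensen's inequality.

\subsection{Large eigenvalues of mass matrices}
In this subsection all spaces and projections refer to $I^D$. Let
$$
\Gamma_j:=\{\beta\in\mathbb N^D:\ |\beta|_1\le j+D-1\},\qquad
r_j(\delta):=j+D-1-|\delta|_1 .
$$
The dimension $M_j$ of $S_{\Gamma_j}$ satisfies $M_j\approx2^jj^{D-1}$ for $j\ge1$, and
$M_j=0$ otherwise. Let $G_j$ be three times the Gram matrix of the $L_2$-normalized HB
of $S_{\Gamma_j}$. Its eigenvalues are the nonzero eigenvalues of the operator
$F_j:=3\sum_{\beta\in\Gamma_j}\Pi_\beta$. We measure them on the scale
$$
\zeta(y):=3\,(3/4)^Dy^D/D!\,,
$$
and denote by $n_j(y)$ the number of eigenvalues of $G_j$ exceeding $\zeta(y)$, with
$n_0=0$. Our aim is to show that, for some $y_0=y_0(d)$ and all $L\in\mathbb N$,
\be\label{Win}
\sum_{j=1}^L2^{-j}\big(n_j(y)-n_j(y+\tfrac32)\big)\ge c\,2^{-5y/4}L^D,
\qquad y_0\le y\le L/4 .
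\ee

A univariate $v\in V_{l-q}$, $q\ge1$, is linear on the cells $J$ of $T_{l-1}$. If $x_J$
is the midpoint of $J$, then
$$
\|\Pi_lv\|^2=\frac34\sum_J|J|v(x_J)^2,\qquad
\|v\|^2-\sum_J|J|v(x_J)^2=\sum_J\frac{|J|^3}{12}v'(x_J)^2 .
$$
The last sum is at most $4^{1-q}\|v\|^2$, as the same identity for $T_{l-q}$ shows.
Taking tensor products, with $\mathbf q=(q,\ldots,q)$, we get
$$
(1-4^{1-q})^D(3/4)^D\|v\|^2\le\|\Pi_\beta v\|^2\le(3/4)^D\|v\|^2,
\qquad v\in V_{\beta-\mathbf q}.
$$
For arbitrary $v\in L_2$, write $Q_\beta v=v_0+v_1$ with $v_0=Q_{\beta-\mathbf q}v$.
Then $\|\Pi_\beta v\|^2$ and $\|\Pi_\beta v_0\|^2$ differ by at most
$2\|v_0\|\|v_1\|+\|v_1\|^2$. Hence for each $\eta'>0$ there are $q$ and $C_{\eta'}$,
independent of $\beta$, such that
$$
\pm\big(\Pi_\beta-(3/4)^DQ_\beta\big)\le\eta'Q_\beta+C_{\eta'}(Q_\beta-Q_{\beta-\mathbf q})
$$
in the sense of quadratic forms. We sum this over
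$\beta\in\Gamma_j\setminus\Gamma_{j-1}$. If $r=r_j(\delta)\ge0$, then $\Delta_\delta$
occurs in
$$
\binom{r+D-1}{D-1}=\frac{r^{D-1}}{(D-1)!}+O((r+1)^{D-2})
$$
of the $Q_\beta$. It occurs in at most $Dq(r+1)^{D-2}$ of the
$Q_\beta-Q_{\beta-\mathbf q}$, since this requires $0\le\beta_i-\delta_i<q$ for some
$i$. Absorbing the terms of lower order in $r$, we find for each $\eta>0$ a constant
$C_\eta$, independent of $j$, with
\be\label{Layer}
\pm\Big(F_j-F_{j-1}-\sum_{\delta\in\Gamma_j}\zeta'(r_j(\delta))\Delta_\delta\Big)
\le\sum_{\delta\in\Gamma_j}\big(\eta\,\zeta'(r_j(\delta))+C_\eta\big)\Delta_\delta .
\ee

Fix $\varkappa\in(1,5/4]$ and $\eta>0$ such that $(1-\eta)\varkappa^D>1$ and
$(1+\eta)\varkappa^{D-1}<3/2$. Let $y\ge y_0$ with $y_0$ large, and put
$r:=\lceil\varkappa y\rceil$. Summing the lower bound in (\ref{Layer}) over the levels
up to $j$ gives
$$
F_j\ge\sum_{\delta\in\Gamma_j}\big((1-\eta)\zeta(r_j(\delta))
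-C_\eta(r_j(\delta)+1)\big)\Delta_\delta .
$$
The coefficients with $r_j(\delta)\ge r$, i.e., with $\delta\in\Gamma_{j-r}$, exceed
$\zeta(y)$. On the other hand, on the orthogonal complement of $S_{\Gamma_{j-r-2}}$
the form $F_j-F_{j-1}$ is bounded by
$$
(1+\eta)\zeta'(r+1)+C_\eta\le\tfrac32\zeta'(y)\le\zeta(y+\tfrac32)-\zeta(y).
$$
By the min-max principle, these two facts imply
\be\label{Rec}
n_j(y)\ge M_{j-r},\qquad n_j(y+\tfrac32)\le n_{j-1}(y)+M_{j-r-2}.
\ee
Put $\Sigma(y):=\sum_{j=1}^L2^{-j}n_j(y)$ and $\Theta:=\sum_{j=1}^L2^{-j}M_{j-r}$. From
(\ref{Rec}) we get $\Sigma(y)\ge\Theta$ and
$\Sigma(y+\frac32)\le\Sigma(y)/2+\Theta/4$. Consequently,
$$
\Sigma(y)-\Sigma(y+\tfrac32)\ge\Theta/4=2^{-r-2}\sum_{j=1}^{L-r}2^{-j}M_j .
$$
Since $r\le5y/4+1\le L/2$ for $y_0\le y\le L/4$, this proves (\ref{Win}).

\subsection{Two model problems}
Consider the standard sparse grid space $S_k$, for which $N\approx2^kk^D$, and
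\be\label{Model}
a(u,v)=\int_{I^d}\rho(x_1)\,\nabla u\cdot\nabla v\,dx,\qquad
\rho=1\quad\mbox{or}\quad\rho=1+x_1 .
\ee
Let $k$ be large and $L:=\lfloor k/4\rfloor$. On each cell of $T_L$, let $\tilde\rho$
be the value of $\rho$ at the left endpoint. Let $A^{(i)}\ge0$ be the matrix of
$\int\tilde\rho\,\partial_iu\,\partial_iv\,dx$ in the normalized HB. Since there are at
most $k^d$ blocks, (\ref{SN}) and the Cauchy-Schwarz inequality give, in the spectral
norm,
$$
\|A^{(i)}\|\le Ck^d,\qquad\Big\|A_\Lambda-\sum_iA^{(i)}\Big\|\le Ck^d2^{-L}.
$$
Let $H$ be the coordinate projection onto the blocks $\beta=(k+1-j,\beta')$ with
$1\le j\le L$ and $\beta'\in\Gamma_j$. For these blocks, $\beta_1-\beta_i\ge2L$ if
$i\ne1$. The same argument gives $\|HA^{(i)}H\|\le Ck^d4^{-2L}$, and therefore
$\|A^{(i)}H\|\le Ck^d4^{-L}$, for $i\ne1$.

Now let $x_1$ be one of the $2^{k-j}$ univariate nodes with index $k+1-j$, $j\le L$.
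The derivative of its hat function is a Haar function, on whose support $\tilde\rho$ is
constant. It is thus orthogonal, with weight $\tilde\rho$, to the derivatives of all
other univariate Faber-Schauder functions. So the nodes with first coordinate $x_1$
form a decoupled diagonal block of $A^{(1)}$, which equals $\tilde\rho(x_1)G_j$ by
(\ref{SN}). Up to a perturbation of norm $Ck^d2^{-L}$, all these blocks are direct
summands of $A_\Lambda$. Weyl's inequality gives the following for large $k$.
\begin{itemize}
\item[(W)] The eigenvalues of all these blocks $\tilde\rho(x_1)G_j$ can be assigned
injectively (counting multiplicities) to eigenvalues of $A_\Lambda$ at distance at most $1$.
\end{itemize}

We verify (\ref{Crit}), with $b_1$ defined by $b_1\zeta(y)^{1/D}=y/3$, and with $i_0$
large, depending only on $d$.

For $\rho=1$ take $b_0=0$, so that $\Omega_i=[\zeta(3i),\zeta(3i+2)]$ and
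$b_1t_i^{1/D}=i$. Let $y=3i+1/4$. For $i\ge i_0$, the interval $\Omega_i$ contains the
$1$-neighborhood of $[\zeta(y),\zeta(y+\frac32)]$. If $y\le L/4$, then (W) and
(\ref{Win}) give
$$
N_i\ge c\,2^k\,2^{-5y/4}L^D\ge cNe^{-3i},
$$
because $2^{5/4}<e$. For large $k$ we also have $N_i\ge3$ in this range. By Section
\ref{sec51},
\be\label{L1}
\cE_n\ge c\quad\mbox{for}\quad n\le ck\qquad(\rho=1).
\ee

For $\rho=1+x_1$ take $b_0=1$. Let $t=t_i$, and define $y$ by $\zeta(y)=2t/3$. For
$i\ge i_0$ we have $t\ge6$, $y\ge y_0$, $\zeta(y+\frac32)\le t$ and
$[t,t+3]\subset\Omega_i$. Since $t_i\le i^2$, we have $y\le L/4$ for $i\le ck^{D/2}$.
Let $\lambda\in(\zeta(y),\zeta(y+\frac32)]$ be an eigenvalue of $G_j$. The interval
$[(t+1)/\lambda,(t+2)/\lambda]$ lies in $(1,2)$ and has length at least $1/t$. On the
$2^{k-j}$ nodes $x_1$, the function $\tilde\rho$ takes each of the values $1+m2^{-L}$,
$0\le m<2^L$, equally often. Hence $\tilde\rho(x_1)\lambda\in[t+1,t+2]$ for a fraction
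of at least $1/t-2^{-L}\ge1/(2t)$ of these nodes, if $k$ is large. Now (W) and
(\ref{Win}) give
$$
N_i\ge cN2^{-5y/4}/t\ge cNe^{-y}\ge cN\exp(-3b_1t_i^{1/D}),
$$
and again $N_i\ge3$ for large $k$. Therefore
\be\label{L2}
\cE_n\ge c\quad\mbox{for}\quad n\le ck^{(d-1)/2}\qquad(\rho=1+x_1).
\ee

\section{Summary}\label{sec6}
The first result describes the whole spectrum by the rearrangements $g_j$, $h_j$ of the
counting functions (\ref{gh}).

\begin{theo}\label{theo1}
Let $d>1$, let $\Lambda\subset\mathbb N^d$ be finite and monotone, and let $a$ be
symmetric, bounded and $H_0^1(I^d)$-elliptic. The eigenvalues of $A_\Lambda$ satisfy
$$
\lambda_j\approx h_j^{-1},\qquad\lambda_{N+1-j}\approx g_j,
\qquad j=1,\ldots,\lceil N/2\rceil,
$$
with constants depending only on $d$ and the ellipticity bounds of $a$.
\end{theo}

The second result answers the question of the introduction. Let $n(\varepsilon)$ be the
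smallest $n$ with $\cE_n\le\varepsilon$.

\begin{theo}\label{theo2}
Under the same assumptions, let HB-preconditioned CG be run in exact arithmetic, with
initial error uniformly distributed on the energy unit sphere of $S_\Lambda$.
\begin{itemize}
\item[(a)] For $0<\alpha<1$ and $n\ge2$, with $C_\alpha$ depending only on $\alpha$,
$d$ and the ellipticity bounds,
$$
\cE_n\le C_\alpha n^{-\alpha}\quad(d=2),\qquad
\cE_n\le C_\alpha(\log n)^{-2\alpha}\quad(d=3),
$$
and $\cE_n\le C_\alpha(g_1/n^2)^\alpha$ for every $d$. In particular, for $d\le3$ and
each $\varepsilon>0$, $n(\varepsilon)$ is bounded independently of $\Lambda$.
\item[(b)] For $d\ge4$ there are $\varepsilon_0,c,k_0>0$, depending only on $d$, such
that the following holds for the problems (\ref{Model}) on $S_k$ if $k\ge k_0$ and
$0<\varepsilon<\varepsilon_0$:
$$
\begin{array}{rcll}
ck&\le\ n(\varepsilon)\ \le&C_\varepsilon k^{(d-1)/2}\qquad&(\rho=1),\\[1mm]
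ck^{(d-1)/2}&\le\ n(\varepsilon)\ \le&C_\varepsilon k^{(d-1)/2}\qquad&(\rho=1+x_1).
\end{array}
$$
Here $C_\varepsilon$ depends only on $d$ and $\varepsilon$.
\end{itemize}
\end{theo}

Some consequences of Theorem \ref{theo1} are worth recording before the proof. The set
$\Lambda_k=\{\beta\in\Lambda:|\beta|_\infty=k\}$ is the union of the at most $d$ sets
$U(\delta)$ with $\delta=(1,\ldots,1,k,1,\ldots,1)\in\Lambda$. The case $j=1$ therefore
reads
$$
\frac{\lambda_N}{\lambda_1}\approx\max_k|\Lambda_k|\cdot
\max_k\sum_{\beta\in\Lambda_k}2^{|\beta|_1-k},
$$
which removes the gap between the two bounds in \cite{O2018}. The other values of $j$
tell what deflation can achieve. If the preconditioner may be changed by a symmetric
matrix of rank at most $r<N/2$, keeping it positive definite, then the smallest
attainable condition number is $\approx g_{r+1}h_{r+1}$. The lower bound is
interlacing. For the upper bound, move $\lfloor r/2\rfloor$ eigenvalues from each end
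to the median and use (\ref{Doub}).

As an example, take $S_k$ for $d=2$. For $\delta=(m,l)$ with $m\ge l$ we have
$g=\min(m,k+1-m)-l+1$ and $h=2^g-1$. For integers $1\le s\le(k+1)/2$, the number of
nodes with $g\ge s$ is $\approx2^{k-s}(k/2-s+2)$. This gives
$$
\lambda_j\approx\frac{2^{-k/2}+j2^{-k}}{\log(2+j2^{-k/2})},\qquad
\lambda_{N+1-j}\approx\log(2+\lambda_j^{-1}),\qquad j\le\lceil N/2\rceil .
$$
About $2^{k/2}$ eigenvalues are of the order of the smallest one. They are too many to
be removed by a correction of bounded rank, but form a vanishing part of the
$N\approx k2^k$ eigenvalues.

\medskip\noindent
{\bf Proof} of Theorems \ref{theo1} and \ref{theo2}. Let $j\le\lceil N/2\rceil$ and
$n=2j-1\le N$. By (\ref{One}), all $n$ factors in (\ref{Prod1}) are at least $c$. The
last $j$ of them are at least $\lambda_jh_{2j}$. Hence $(\lambda_jh_{2j})^j\le C^j$,
and (\ref{Doub}) gives $\lambda_j\le C/h_j$.

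If $j\le2^{-d-1}N$, the same argument applied to (\ref{Prod2}) gives
$\lambda_{N+1-j}\ge cg_{2j}\ge cg_j$. For the remaining $j$ we have
$g_j,h_j\le K^{d+1}$ by (\ref{Doub}), so that
$$
\lambda_{N+1-j}\ge\lambda_j\ge c/h_j\ge cg_j .
$$
Together with (\ref{One}), this proves Theorem \ref{theo1}.

Part (a) of Theorem \ref{theo2} consists of (\ref{Ud})--(\ref{U3}). The upper bounds in
(b) follow from (\ref{Ud}), since $g_1\le k^{d-1}$ for $S_k$. The lower bounds are
(\ref{L1}) and (\ref{L2}).\hfill$\Box$

\medskip
We do not know the exact order of $n(\varepsilon)$ for the Poisson problem if $d\ge4$,
nor whether the rates in (a) for $d=2,3$ are close to sharp. The constant
$\varepsilon_0$ has not been estimated and may be very small. Finally, Theorem
\ref{theo2} is an average-case statement. It gives no upper bound for an individual
right-hand side, such as a smooth one, and it leaves open whether the worst-case number
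of CG steps for the Poisson problem on $S_k$ is exponential in $k$.

\end{document}
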